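\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={32pc, 52pc}]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
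\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Memory bounds for adaptive control\\ with separable drift uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much memory is needed for Bayesian adaptive control of a scalar
diffusion with unit volatility, bounded Lipschitz data, and a drift that is
affine in a bounded hidden parameter $\lambda\in\R^m$. Cohen, Knochenhauer and
Merkel reduce such problems to an information state of dimension $D=m(m+3)/2$.
Suppose that the cost includes the squared error of an estimate of $\lambda_1$,
that the prior is non-degenerate, and that the drift is smooth, autonomous,
uncontrolled and non-degenerate on some interval. We prove that an
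$\eps$-optimal controller then needs at least $\eps^{-\kappa_D+o(1)}$ memory
states, where
\[
  \kappa_D=\frac D2+\frac12\Bigl(\frac12+\frac13+\dots+\frac1{D+1}\Bigr),
\]
even if it reads the time and the current state exactly. We attain this
exponent for strongly convex costs when the unknown drift is smooth and
autonomous and the control acts linearly, and only where the unknown drift
vanishes. Without these structural assumptions, $O(m^2\log(1/\eps))$ bits
suffice. For non-separable drifts that are analytic in a scalar parameter,
polynomial approximation is valid and uses $O(\log^2(1/\eps))$ bits, and an
example shows that this order is optimal.
\end{abstract}

\section{Introduction}

A controller that learns an unknown parameter has to carry its knowledge
forward in time. In Bayesian adaptive control this knowledge is the conditional
distribution of the parameter, and the use of dynamic programming depends on
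how compactly it can be stored. Cohen, Knochenhauer and Merkel \cite{CKM23}
showed that $D=m+m(m+1)/2$ real numbers are enough if the drift is linear in a
parameter in $\R^m$, and they built $\eps$-optimal feedback controls on these
numbers. They left open whether other drifts may be reduced to this case by
polynomial approximation \cite[Remark 2.7]{CKM23}.

In this paper we determine how far that reduction can be improved. We exhibit
problems in which none of the $D$ coordinates can be dispensed with, although
the control is scalar, and we find the exact exponent of the number of memory
states required for $\eps$-optimality. We also justify the polynomial
approximation for analytic drifts and show that, in the worst case, it uses the
optimal order of memory.

\subsection{Problem description}

The controller observes the scalar state
\[
  \rd Y_t=\beta(t,Y_t,u_t,\lambda)\,\rd t+\rd W_t,\qquad Y_0=0,
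\]
where $\lambda$ is hidden and has a compactly supported prior $\mu$. It
minimizes
\[
  \cJ(u)=\E\Bigl[\int_0^Tk(t,Y_t,u_t,\lambda)\,\rd t+g(Y_T,\lambda)\Bigr].
\]
All data are bounded and Lipschitz. The drift is \emph{separable} if
$\beta=\lambda\tr b(t,y,u)+b_0(t,y,u)$. The controller may read $t$ and $Y_t$
exactly, and its computations are not restricted. However, everything it
retains about the past has to fit into one of $N$ memory states. We write
$N(\eps)$ for the least $N$ that allows an $\eps$-optimal control.

Our main result, Theorem~\ref{th:main}, is the formula
\begin{equation}\label{eq:kappa}
  \lim_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}
  =\kappa_D:=\sum_{j=1}^D\frac{j+2}{2(j+1)},\qquad D=\frac{m(m+3)}2,
\end{equation}
for a class of separable problems. The exponent is $17/12$ for $m=1$ and
$129/40$ for $m=2$. The lower bound holds under Assumption~\ref{as:lower}: one
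component of the control is charged for its squared distance to $\lambda_1$,
the prior is not carried by a quadric, and the drift is smooth, autonomous,
uncontrolled and non-degenerate on some interval. Outside this interval the
control may act in any way. The upper bound holds under
Assumption~\ref{as:upper}: $b=b(y)$ is smooth, the control acts linearly and
only where $b$ vanishes, and the cost is strongly convex in the control.
Section~\ref{sec:appl} gives explicit problems satisfying both assumptions,
with and without active learning.

The formula has the following heuristic meaning. The information state must be
known to accuracy $\sqrt\eps$, which takes $\eps^{-D/2}$ values. The harmonic
sum is the additional price of keeping it up to date. Over a time $\delta$, the
information state fluctuates by $\delta^{1+j/2}$ in the $j$-th direction of a
frame that moves with $Y$. Errors made on disjoint time intervals add up in
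variance, so the controller may lose $\sqrt{\eps\delta}$ on such an interval.
The two quantities agree at $\delta=\eps^{1/(j+1)}$, and the $j$-th direction
must therefore be resolved to $\eps^{(j+2)/(2(j+1))}$. To prove the lower
bound, we show that the information required on different time scales adds up.
For the upper bound, the difficulty is that the frame moves. We store the state
in a positional number system in which each digit has its own frame.

Three further results complement \eqref{eq:kappa}. Under
Assumption~\ref{as:lower}, an optimal controller realized by a Lipschitz SDE
has at least $D$ internal variables (Proposition~\ref{prop:dimension}). For
every separable problem with bounded Lipschitz data,
$O(m^2\log(1/\eps))$ bits suffice when the dimension of the control is fixed
(Theorem~\ref{th:general}), so our lower bound has the worst-case order in $m$.
For drifts that are analytic in a scalar parameter, the worst-case order is
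$\log^2(1/\eps)$ bits, and polynomial approximation attains it
(Theorem~\ref{th:analytic}).

\subsection{Related literature}

The information state of Section~\ref{sec:info} is taken from \cite{CKM23}.
Cox, K\"allblad and Wang \cite{CKW25} treat non-separable drifts through an HJB
equation on a space of measures. Both papers construct piecewise constant
$\eps$-optimal controls which use the exact conditional distribution. Error
bounds for piecewise constant controls \cite{Kry99,JPR19} concern how often the
action changes, and leave open how much has to be remembered.

Inference with finitely many memory states goes back to Hellman and Cover
\cite{HC70}; see the survey \cite{BOS23}. Hayashi and Tan \cite{HT18} study the
compression of a sufficient statistic at a single time. Memory lower bounds of
quadratic order in the dimension are known for linear prediction from a stream
\cite{DKS19,SSV19}. The exact dimension of a continuous state for ridge
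regression is computed in \cite{JA26}, which is a discrete-time relative of
Proposition~\ref{prop:dimension}. Bounds on the loss of finite-state
controllers for discrete-time partially observed problems with finitely many
hidden states are given in \cite{KES26}. We have not found the exponent
\eqref{eq:kappa}, or another sharp memory exponent for adaptive control of
diffusions, in the literature.

The work closest to our lower bound concerns the coin problem
\cite{BGW20,BGZ21}, where a single sum of independent bits has to be tracked.
We owe to Braverman, Garg and Woodruff \cite{BGW20} the idea of adding up the
information that one memory state holds about a geometric sequence of time
scales. The conditional independence in Lemma~\ref{lem:local} is the rectangle
property of communication complexity. Our setting adds several directions with
different scalings in a moving frame, in the spirit of the anisotropic balls of
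\cite{NSW85}, and requires the exact constant in front of the logarithm.
Unbiased random rounding of counters is due to Morris \cite{Mor78}, and the
simulation by queues in the appendix is adapted from \cite{JGS13}.

The paper is organized as follows. Section~\ref{sec:problem} defines the
problem and the memory of a control. Section~\ref{sec:info} shows that a good
controller has to know the whole information state. Section~\ref{sec:exponent}
proves \eqref{eq:kappa}. Section~\ref{sec:general} treats general drifts, and
Section~\ref{sec:appl} contains the examples. Two proofs that use standard
tools are placed in Appendix~\ref{sec:appendix}.

\subsection*{Notation}

We fix $T>0$. Let $Y$ be the coordinate process on $C([0,T])$, let $\Q$ be
Wiener measure, and let $(\cY_t)$ be the completed filtration of $Y$. We
identify pairs $(\upsilon,\gamma)$, where $\upsilon\in\R^m$ and $\gamma$ is a
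symmetric $m\times m$ matrix, with points of $\R^D$. The constants $c,C>0$ may
change from line to line and depend on neither $\eps$ nor the control. We put
$L:=\log(1/\eps)$.

\section{The control problem}\label{sec:problem}

The following assumption is in force throughout.

\begin{assumption}\label{as:data}
The prior $\mu$ is supported in $\{\ell\in\R^m:|\ell|\le K\}$, and the action
set $\cU\subset\R^{d_u}$ is compact. For $|\ell|\le K$, the real functions
$\beta(t,y,u,\ell)$, $k(t,y,u,\ell)$ and $g(y,\ell)$ are jointly continuous,
bounded by $M$, and $M$-Lipschitz in $(t,y,u)$.
\end{assumption}

A \emph{control} is a $\cU$-valued $(\cY_t)$-progressive process $u$. Put
\[
  \rho^{u,\ell}_t:=\mathcal{E}\Bigl(\int_0^\cdot\beta(s,Y_s,u_s,\ell)\,\rd Y_s\Bigr)_t,
  \qquad \rho^u_t:=\int\rho^{u,\ell}_t\,\mu(\rd\ell).
\]
The joint law of $(\lambda,Y)$ is $\P^u:=\mu(\rd\ell)\rho_T^{u,\ell}\,\rd\Q$.
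The cost $\cJ(u)$ is computed under $\P^u$, the value is $V:=\inf_u\cJ(u)$, and
$u$ is \emph{$\eps$-optimal} if $\cJ(u)\le V+\eps$.

Since $\beta$ is bounded, all positive and negative moments of $\rho^u_T$ under
$\Q$ are bounded uniformly in $u$. In particular,
\begin{equation}\label{eq:equiv}
  \P^u(A)\le C\,\Q(A)^{1/2}\quad\text{and}\quad\Q(A)\le C\,\P^u(A)^{1/2},
  \qquad A\in\cY_T.
\end{equation}
If $\P,\P'$ are the laws of $(\lambda,Y)$ for two bounded progressive drifts
$\beta_t,\beta'_t$, then Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
  \sup_A|\P(A)-\P'(A)|^2\le\frac14\,\E^{\P}\int_0^T|\beta_t-\beta'_t|^2\,\rd t.
\end{equation}

\begin{definition}\label{def:memory}
A memory of size $N$ is a progressive process $S$ with values in
$\{1,\dots,N\}$ such that, for every $s\in[0,T]$, there is a Borel map $\Phi_s$
with
\[
  S_t=\Phi_s\bigl(t,S_s,(Y_{r\wedge t})_{r\in[s,T]}\bigr),\qquad t\in[s,T].
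\]
A control $u$ uses the memory $S$ if $u_t=\hat u(t,Y_t,S_t)$ for a Borel map
$\hat u$. We denote by $N(\eps)$ the least size of a memory used by an
$\eps$-optimal control.
\end{definition}

\begin{remark}
\begin{itemize}
\item[1)] Randomization does not change $N(\eps)$. If all maps depend on an
independent seed, which is stored free of charge, then some fixed value of the
seed does at least as well as the average.
\item[2)] Our results hold equally in the strong formulation of \cite{CKM23}.
An admissible control in that sense is a progressive functional of its state,
and the law of parameter and state is $\P^u$ by Girsanov's theorem. Conversely,
the memories that we construct change only at finitely many deterministic
times. In between, the drift is a bounded Borel function of $(t,Y_t)$, given
$\lambda$ and the memory. The state equation thus has a pathwise unique strong
solution \cite{Zvo74}.
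\end{itemize}
\end{remark}

\section{The information state}\label{sec:info}

In this section and the next, the drift is separable:
$\beta=\ell\tr b(t,y,u)+b_0(t,y,u)$. The known term $b_0$ may be zero. In the
notation of \cite{CKM23}, it corresponds to an additional coordinate of
$\lambda$ that equals one. The \emph{information state} is
$Z=(\Upsilon,\Gamma)$, where
\[
  \Upsilon_t:=\int_0^tb\,(\rd Y_s-b_0\,\rd s),\qquad
  \Gamma_t:=\int_0^tbb\tr\,\rd s,
\]
and the coefficients are evaluated at $(s,Y_s,u_s)$. For $z=(\upsilon,\gamma)$,
define $\theta(\ell)\in\R^D$ by
$z\cdot\theta(\ell)=\ell\tr\upsilon-\frac12\ell\tr\gamma\ell$, and set
\[
  F(z):=\int e^{z\cdot\theta}\,\rd\mu,\qquad
  \mu_z:=\frac{e^{z\cdot\theta}}{F(z)}\,\mu,\qquad
  G(z):=\int\ell\,\mu_z(\rd\ell)=\nabla_\upsilon\log F(z).
\]
Expanding the exponent shows that
$\rho^{u,\ell}_t=\mathcal E(\int b_0\,\rd Y)_t\,e^{Z_t\cdot\theta(\ell)}$.
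Hence $\mu_{Z_t}$ is the conditional law of $\lambda$ given $\cY_t$. As
$\theta$ is bounded on $\supp\mu$, the function $\log F$ is real analytic on
$\R^D$, and $z\mapsto\mu_z$ is Lipschitz in total variation.

Suppose that, on some interval of states, $b=b(y)$ is smooth and $b\,b_0=0$.
Let $\Psi$ be a primitive of $(b,0)$. By It\^o's formula, as long as $Y$ stays
in that interval,
\begin{equation}\label{eq:ito}
  Z_t-Z_s=\Psi(Y_t)-\Psi(Y_s)+\int_s^t\phi(Y_r)\,\rd r,
  \qquad\phi:=\bigl(-\tfrac12b',\,bb\tr\bigr).
\end{equation}
Since $Y_t$ is visible, it is the additive functional in \eqref{eq:ito} that
has to be remembered. The next assumption ensures that all its coordinates
matter.

\begin{assumption}\label{as:lower}
The drift is separable and the following hold.
\begin{itemize}
\item[(i)] There is an open interval $I$ such that, for $y\in I$, we have
$b_0=0$, the function $b=b(y)$ is smooth and independent of $(t,u)$, and the
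vectors $\phi'(y),\dots,\phi^{(D)}(y)$ are linearly independent.
\item[(ii)] No nonzero polynomial of degree at most two vanishes on $\supp\mu$.
\item[(iii)] Actions have the form $u=(v,a)\in[-K,K]\times\cU_0$, the drift
does not depend on $v$, and $k=(v-\ell_1)^2+k_0(t,y,a,\ell)$.
\end{itemize}
\end{assumption}

The set $\cU_0$ may be a single point. If $b$ is real analytic on an interval,
the Wronskian criterion shows that the independence in (i) holds on a
subinterval exactly when the functions $1$, $b_i'$ and $b_ib_j$ $(i\le j)$ are
linearly independent.

The first lemma is proved in Appendix~\ref{app:ac}.

\begin{lemma}\label{lem:ac}
Let $I$ be an open interval and $\psi:I\to\R^D$ be smooth. Suppose that no
nontrivial linear combination of the components of $\psi'$ vanishes on a
subinterval. Let $B$ be a Brownian motion, $y\in I$ and $t>0$. Then the law of
$(B_t,\int_0^t\psi(y+B_s)\,\rd s)$, restricted to the event that $y+B$ stays in
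$I$ up to time $t$, is absolutely continuous on $\R^{1+D}$.
\end{lemma}

For the rest of this section we impose Assumption~\ref{as:lower}. Put
$t_0:=T/4$ and $t_1:=T/2$, and fix intervals $I_0=[y_0-r_0,y_0+r_0]$ and
$I_1=[y_0-2r_0,y_0+2r_0]\subset I$ with $r_0>0$. Let $B$ be a Brownian motion
on $[0,T/2]$, and put
\[
  \Omega_0:=\{\sup|B|\le r_0\},\qquad
  \mathbb H:=\mathrm L^2([0,T/2]\times\Omega_0).
\]
For $y\in I_0$ and $z\in\R^D$, define on $\Omega_0$
\[
  \Delta^y_t:=\Psi(y+B_t)-\Psi(y)+\int_0^t\phi(y+B_s)\,\rd s,\qquad
  \mathsf G_y(z):=G_1(z+\Delta^y)\in\mathbb H.
\]
Thus $\mathsf G_y(z)$ describes the future conditional means of $\lambda_1$,
along paths that stay in $I_1$. These scalar quantities determine all of $z$.

\begin{lemma}\label{lem:observable}
For every $R>0$ there is $c>0$ such that
$\|\mathsf G_y(z)-\mathsf G_y(z')\|_{\mathbb H}\ge c|z-z'|$ whenever $y\in I_0$
and $|z|,|z'|\le R$.
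\end{lemma}

\begin{proof}
For a unit vector $\nu\in\R^D$ and $h\in[0,2R]$, consider the analytic function
\[
  f(x):=\int_0^1\nu\cdot\nabla\log F(x+sh\nu)\,\rd s
  =\int_0^1\!\!\int\nu\cdot\theta\;\rd\mu_{x+sh\nu}\,\rd s.
\]
Then $G_1(x+h\nu)-G_1(x)=h\,\partial_{\upsilon_1}f(x)$. The norm of
$\partial_{\upsilon_1}f(z+\Delta^y)$ in $\mathbb H$ is continuous in
$(y,z,\nu,h)$. By compactness, it suffices to show that it is never zero.

If it were zero, then $\partial_{\upsilon_1}f$ would vanish on a set of
positive Lebesgue measure by Lemma~\ref{lem:ac}, and hence everywhere. Take
$\ell,\ell'\in\supp\mu$ such that $w:=\ell'-\ell$ has $w_1>0$. The matrix
\[
  A:=e_1e_1\tr/w_1+\mathrm{Id}-ww\tr/|w|^2
\]
is positive definite, and $Aw=e_1$. Therefore $f(nA\ell,nA)=f(nA\ell',nA)$ for
all $n$. For $x=(nA\ell,nA)$, the $\mu$-density of $\mu_{x+sh\nu}$ is
proportional to $\exp(-\frac n2(\cdot-\ell)\tr A(\cdot-\ell)+sh\nu\cdot\theta)$.
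So this measure converges weakly to the point mass at $\ell$ as $n\to\infty$.
The same holds for $\ell'$, and we obtain
$\nu\cdot\theta(\ell)=\nu\cdot\theta(\ell')$.

By (ii), the first coordinate takes at least two values on $\supp\mu$. It
follows that $\nu\cdot\theta$ is constant on $\supp\mu$, which contradicts
(ii).
\end{proof}

\begin{proposition}\label{prop:decode}
There are $c_0,C_0>0$ with the following property. If $\eps\in(0,1)$ and an
$\eps$-optimal control uses the memory $S$, then there is a Borel map $\hat z$
such that the event
\[
  E:=\bigl\{Y_t\in I_0\text{ for all }t\in[t_0,t_1],\
  |Z_{t_1}-\hat z(S_{t_1},Y_{t_1})|\le C_0\sqrt\eps\bigr\}
\]
satisfies $\Q(E)\ge c_0$.
\end{proposition}

\begin{proof}
Replacing $v$ by $G_1(Z)$ and keeping the process $a$ does not change $\P^u$.
It lowers the cost by $\E^u\int_0^T(v_t-G_1(Z_t))^2\,\rd t$, so this quantity
is at most $\eps$.

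Let $E_0$ be the event that $Y$ stays in $I_0$ on $[t_0,t_1]$ and
$|Z_{t_1}|\le R$. Since $\E^\Q|Z_{t_1}|^2\le C$, we can fix $R$ such that
$\Q(E_0)\ge c$. Then $\P^u(E_0)\ge c$ by \eqref{eq:equiv}.

Let $\cO$ be the $\cY_{t_1}$-measurable element of $\mathbb H$ obtained by
viewing $(v_{t_1+t})_t$ as a function of $B_t=Y_{t_1+t}-Y_{t_1}$. On
$E_0\cap\Omega_0$ we have $Z_{t_1+t}=Z_{t_1}+\Delta_t^{Y_{t_1}}$. Moreover,
$\rho^u_T/\rho^u_{t_1}=F(Z_T)/F(Z_{t_1})\ge c$ there, because $b_0=0$ on $I$
and $\Delta^y$ is bounded. Consequently,
\begin{equation}\label{eq:decode}
  \E^u\bigl[\one_{E_0}\|\cO-\mathsf G_{Y_{t_1}}(Z_{t_1})\|_{\mathbb H}^2\bigr]
  \le C\eps.
\end{equation}
By Definition~\ref{def:memory}, $\cO$ is a function of $(S_{t_1},Y_{t_1})$. Let
$\hat z$ minimize $\|\cO-\mathsf G_{Y_{t_1}}(z)\|_{\mathbb H}$ over a finite
$\sqrt\eps$-net of $\{|z|\le R\}$. Lemma~\ref{lem:observable} and the Lipschitz
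continuity of $G$ give
\[
  |\hat z-Z_{t_1}|\le C\|\cO-\mathsf G_{Y_{t_1}}(Z_{t_1})\|_{\mathbb H}+C\sqrt\eps
  \qquad\text{on }E_0.
\]
For $C_0$ large, Markov's inequality yields $\P^u(E)\ge c$. We conclude by
\eqref{eq:equiv}.
\end{proof}

The same argument shows that the dimension of the information state is minimal.

\begin{proposition}\label{prop:dimension}
Under Assumption~\ref{as:lower}, suppose that an optimal control has
$v_t=\hat v(t,Y_t,X_t)$, where $X$ is an $\R^d$-valued solution of
$\rd X_t=f_0(t,Y_t,X_t)\,\rd t+f_1(t,Y_t,X_t)\,\rd Y_t$ and $\hat v,f_0,f_1$
are Lipschitz. Then $d\ge D$.
\end{proposition}

\begin{proof}
Now $\cO=\cO(X_{t_1},Y_{t_1})$ for a Lipschitz map $\cO(\cdot,\cdot)$ into
$\mathbb H$, and \eqref{eq:decode} holds with $\eps=0$. On $E_0$, the pair
$(Y_{t_1},Z_{t_1})$ therefore lies a.s.\ in the $\sigma$-compact set
\[
  \{(y,z):y\in I_0,\ |z|\le R,\ \mathsf G_y(z)\in\cO(\R^d,y)\}.
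\]
By Lemma~\ref{lem:observable}, each $y$-section of this set is a Lipschitz
image of a subset of $\R^d$. If $d<D$, the set is thus Lebesgue null. But
Lemma~\ref{lem:ac}, applied conditionally on $\cY_{t_0}$, shows that the law of
$(Y_{t_1},Z_{t_1})$ on $E_0$ is absolutely continuous. This contradicts
$\Q(E_0)>0$.
\end{proof}

\section{Characterization of the memory exponent}\label{sec:exponent}

We prove \eqref{eq:kappa} in three stages. We
\begin{itemize}
\item show that a memory which determines $Z_{t_1}$ also determines most short
increments of $Z$, and add up the resulting information over all time scales;
\item construct a memory of matching size that tracks the additive functional
in \eqref{eq:ito};
\item convert this tracker into a control whose loss is essentially the square
of the tracking error.
\end{itemize}

\subsection{The lower bound}

We impose Assumption~\ref{as:lower} and work under $\Q$. Fix an $\eps$-optimal
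control that uses a memory $S$ of size $N$, and let $E$ be the event of
Proposition~\ref{prop:decode}. Fix an integer $q\ge2$, put
\[
  \delta_i:=t_1q^{-i},\qquad\cI:=\{i:L^2\sqrt\eps\le\delta_i\le L^{-3}\},
\]
and let $\T$ be the set of multiples of $\min_{i\in\cI}\delta_i$ in
$(t_0,t_1]$. Throughout, $\eps$ is small depending on $q$.

We use Esseen's concentration inequality \cite{Ess68}. If $X_n$ are independent
real random variables with independent copies $X'_n$, then, with an absolute
constant $C$,
\begin{equation}\label{eq:esseen}
  \sup_x\P\Bigl(\Bigl|\sum_nX_n-x\Bigr|\le1\Bigr)
  \le C\Bigl(\sum_n\E\bigl[1\wedge(X_n-X_n')^2\bigr]\Bigr)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:local}
For $i\in\cI$ and $t\in\T$ there are Borel functions $\hat\Delta_{t,i}$ of
$(S_{t-\delta_i},Y_{t-\delta_i},S_t,Y_t)$ such that, for every $i\in\cI$,
\[
  \frac1{|\T|}\sum_{t\in\T}\Q\Bigl(E\cap
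  \bigl\{|Z_t-Z_{t-\delta_i}-\hat\Delta_{t,i}|^2>L^3\eps\delta_i\bigr\}\Bigr)
  \le CL^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_i$, and let $\hat\Delta_{t,i}$ be a measurable minimizer
in
\[
  d_t:=\min_x\E\bigl[1\wedge\eps^{-1}|Z_t-Z_{t-\delta}-x|^2
  \bigm|S_{t-\delta},Y_{t-\delta},S_t,Y_t\bigr].
\]
It suffices to prove the estimate with $\T$ replaced by one of its residue
classes $\T'$ modulo $\delta$. Complete the intervals $[t-\delta,t]$,
$t\in\T'$, to a partition of $[0,t_1]$. Let $\cG$ be generated by the values of
$(S,Y)$ at the partition points.

Given the values of $Y$ at these points, the pieces of the path are independent
Brownian bridges. By Definition~\ref{def:memory}, prescribing the values of $S$
as well imposes a separate constraint on each piece. So the pieces are
independent given $\cG$, and the conditional law of each depends only on the
values of $(S,Y)$ at its two ends. The increment of $Z$ over a piece is a.s.\ a
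function of that piece and of the memory at its start. Thus $Z_{t_1}$ is a sum
of conditionally independent vectors, while $\hat z(S_{t_1},Y_{t_1})$ is
$\cG$-measurable.

Put $\Sigma:=\sum_{t\in\T'}d_t$. If $\Delta,\Delta'$ are conditionally
independent copies of $Z_t-Z_{t-\delta}$, then
\[
  d_t\le\sum_{j=1}^D\E\bigl[1\wedge\eps^{-1}(\Delta_j-\Delta'_j)^2\bigm|\cG\bigr].
\]
We apply \eqref{eq:esseen} to the coordinate of $Z_{t_1}/\sqrt\eps$ for which
the sum of these terms over $t\in\T'$ is largest. This gives
$\Q(E\mid\cG)\le C\Sigma^{-1/2}$, and so
$\Q(E\cap\{\Sigma>L\})\le CL^{-1/2}$. On the other hand, $L^3\delta\le1$, and
the conditional Markov inequality gives
\[
  \sum_{t\in\T'}\Q\bigl(\Sigma\le L,\
  |Z_t-Z_{t-\delta}-\hat\Delta_{t,i}|^2>L^3\eps\delta\bigr)
  \le\frac{\E[\Sigma\one_{\{\Sigma\le L\}}]}{L^3\delta}\le\frac1{L^2\delta}.
\]
Since $|\T'|\ge c/\delta$, the claim follows.
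\end{proof}

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{as:lower},
$\liminf_{\eps\downarrow0}\log N(\eps)/L\ge\kappa_D$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,c_0/4)$. Put $w_j:=1+j/2$ and
$J_i:=\{1\le j\le D:\delta_i^{j+1}\ge L^4\eps\}$. We work with a time $t\in\T$,
suppressed in the notation, and average over it at the end.

\emph{Step 1: Local coordinates.} The $\sigma$-fields
$\cH_i:=\cY_{t-\delta_i}\vee\sigma(Y_t)$ increase with $i$. For $j=1,\dots,D$,
define
\[
  \zeta^i:=\frac{Y_{t-\delta_i}-Y_t}{\sqrt{\delta_i}},\qquad
  \xi^i_j:=\delta_i^{-w_j}\int_{t-\delta_i}^t(Y_r-Y_t)^j\,\rd r,\qquad
  \tilde\xi^i_j:=\xi^i_j-q^{-w_j}\xi^{i+1}_j.
\]
The vector $\tilde\xi^i$ involves only the integral over
$[t-\delta_i,t-\delta_{i+1}]$, so it is $\cH_{i+1}$-measurable. By scaling and
time reversal, $(\zeta^i,\xi^i)$ is independent of $\cY_{t-\delta_i}$ and has
the law of $(B_1,(\int_0^1B_s^j\,\rd s)_{j\le D})$. By Lemma~\ref{lem:ac},
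$\xi^i$ has a conditional density $f(\cdot\mid\zeta^i)$ given $\cH_i$, where
$f$ depends only on $D$. Hence there is $\Theta\ge1$, depending only on $\eta$
and $D$, such that
\[
  R_i:=\bigl\{|\xi^i|_\infty\le\Theta,\ |\xi^{i+1}|_\infty\le\Theta,\
  f(\xi^i\mid\zeta^i)\le\Theta\bigr\}
\]
has probability at least $1-\eta$. The event
$R_i':=\{\Q(R_i\mid\cH_{i+1})\ge\frac12\}$ belongs to $\cH_{i+1}$ and has
probability at least $1-2\eta$.

\emph{Step 2: The memory locates these coordinates.} Let $\Xi(y)$ be the matrix
with columns $\phi^{(j)}(y)/j!$, $j=1,\dots,D$. Its inverse is bounded on
$I_1$. If $Y_t,Y_{t-\delta_i}\in I_1$, put
\[
  \hat\xi^i_j:=\delta_i^{-w_j}\Bigl[\Xi(Y_t)^{-1}\bigl(\hat\Delta_{t,i}
  -\Psi(Y_t)+\Psi(Y_{t-\delta_i})-\delta_i\phi(Y_t)\bigr)\Bigr]_j,
\]
and otherwise put $\hat\xi^i:=0$. Then $\hat\xi^i=\hat\xi^i(S_t)$, where
$\hat\xi^i(s)$ is $\cH_i$-measurable for each $s\in\{1,\dots,N\}$.

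With probability $1-o(1)$, uniformly in $i\in\cI$ and $t$, we have
$|Y_r-Y_t|\le\delta_i^{1/2-1/(4D+4)}$ for all $r\in[t-\delta_i,t]$. On $E$,
this piece of the path then lies in $I_1$. We expand $\phi$ in \eqref{eq:ito}
around $Y_t$ to order $D$. The integral of the remainder is at most
$C\delta_i^{w_D+1/4}$. If in addition
$|Z_t-Z_{t-\delta_i}-\hat\Delta_{t,i}|^2\le L^3\eps\delta_i$, we obtain for
$j\in J_i$ and small $\eps$
\[
  |\hat\xi^i_j-\xi^i_j|\le C\bigl(L^3\eps\delta_i^{-j-1}\bigr)^{1/2}+C\delta_i^{1/4}
  \le CL^{-1/2}\le q^{-w_D}.
\]
Define the events
\[
  A_i(s):=R_i'\cap\bigl\{|\tilde\xi^i_j-\hat\xi^i_j(s)|\le2\Theta q^{-w_j}
  \text{ for all }j\in J_i\bigr\}\in\cH_{i+1}
\]
and $A_i:=\bigcup_s(\{S_t=s\}\cap A_i(s))$. Step 1 and Lemma~\ref{lem:local}
show that, for small $\eps$,
\begin{equation}\label{eq:likely}
  \frac1{|\T|}\sum_{t\in\T}\Q(E\cap A_i)\ge\Q(E)-4\eta,\qquad i\in\cI.
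\end{equation}

For a fixed $s$, however, the event $A_i(s)$ is unlikely. On $A_i(s)\cap R_i$,
the vector $\xi^i$ lies in an $\cH_i$-measurable box with sides
$6\Theta q^{-w_j}$ for $j\in J_i$ and $2\Theta$ for the other $j$, at a point
where its conditional density is at most $\Theta$. By the definition of $R'_i$,
\begin{equation}\label{eq:unlikely}
  \Q(A_i(s)\mid\cH_i)\le2\,\Q(A_i(s)\cap R_i\mid\cH_i)
  \le\alpha_i:=2\Theta(6\Theta)^D\prod_{j\in J_i}q^{-w_j}.
\end{equation}

\emph{Step 3: Summation over the scales.} Let $p_i(s):=\Q(S_t=s\mid\cH_i)$ and
$X_i:=p_i(S_t)/p_{i+1}(S_t)$. Numerator and denominator are a.s.\ positive.
Conditioning first on $\cH_{i+1}$, and then on $\cH_i$ with
\eqref{eq:unlikely}, we find
\[
  \E X_i\le1,\qquad
  \E[X_i\one_{A_i}]\le\sum_s\E\bigl[p_i(s)\one_{A_i(s)}\bigr]\le\alpha_i.
\]
From $\log x\le x$ we have
\[
  -\log X_i\ge\one_{A_i}\log(1/\alpha_i)-\one_{A_i}X_i/\alpha_i-X_i.
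\]
The set $\cI$ consists of consecutive integers, so the sum of the left-hand
sides telescopes. With $i_0:=\min\cI$, it is at most
\[
  -\log p_{i_0}(S_t)\le\log N+\frac1{Np_{i_0}(S_t)},
\]
and the last term has expectation at most one. Multiplying by $\one_E$ and
taking expectations gives
\[
  \Q(E)\log N+1\ge\sum_{i\in\cI}\Bigl(\Q(E\cap A_i)\sum_{j\in J_i}w_j\log q-C_\eta\Bigr),
\]
where $C_\eta:=2+\log(2\Theta(6\Theta)^D)$ does not depend on $q$.

For small $\eps$ we have $|\cI|\le L/\log q$. A given $j$ belongs to $J_i$ for
$(\frac1{j+1}+o(1))L/\log q$ indices $i\in\cI$, and
$\sum_jw_j/(j+1)=\kappa_D$. We average over $t$, use \eqref{eq:likely} and
divide by $L\,\Q(E)$. Since $\Q(E)\ge c_0$,
\[
  \liminf_{\eps\downarrow0}\frac{\log N(\eps)}L
  \ge\Bigl(1-\frac{4\eta}{c_0}\Bigr)\kappa_D-\frac{C_\eta}{c_0\log q}.
\]
Let first $q\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Tracking an additive functional}

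In this subsection and the next, $\eps$ is small and $\Lambda$ denotes a
quantity of the form $L^C$, where $C$ may change from line to line. The
\emph{random rounding} of $x\in\R$ to $\eta\Z$ is the random variable with mean
$x$ that takes the two neighbouring values in $\eta\Z$.

\begin{proposition}\label{prop:tracker}
Let $\phi:\R\to\R^D$ be smooth and bounded, with bounded derivatives. There are
a memory $S$ of size at most $\Lambda\eps^{-\kappa_D}$ and a function
$\hat x_t$ of $(t,Y_t,S_t)$, both depending on an independent seed, such that
for every $t\in[0,T]$
\[
  \Bigl|\hat x_t-\int_0^t\phi(Y_r)\,\rd r\Bigr|\le\Lambda\sqrt\eps
\]
with probability at least $1-\eps^2$ under $\Q$ and the law of the seed. For a
fixed seed, $S$ changes only at finitely many deterministic times.
\end{proposition}

\begin{proof}
\emph{Step 1: Scales.} Let $\tau_{D+1}:=T$. For $i=1,\dots,D$, let $\tau_i$ be
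the largest number $T2^{-n}$ not exceeding $\eps^{1/(i+1)}$. Put
$\eta_i:=\sqrt{\eps\tau_i}$ and $r_i:=L\sqrt{\tau_i}$. Then
\begin{equation}\label{eq:scales}
  \tau_i^{1+i/2}\le\eta_i\quad(i\le D),\qquad
  \eta_1\cdots\eta_D\ge c\,\eps^{\kappa_D}.
\end{equation}
An \emph{$i$-block} is an interval $[n\tau_i,(n+1)\tau_i]\subset[0,T]$. We call
a path \emph{regular} if its oscillation on each $i$-block, $i\le D$, is at
most $r_i$. Irregular paths have probability at most $\eps^2/2$. Until the last
step, the path is fixed and regular, and probabilities refer to the seed. We
write $\|\cdot\|_q$ for the moment norm of order $q:=L^2$.

\emph{Step 2: The inductive claim.} For $0\le i\le D$, an \emph{$i$-task}
consists of
\begin{itemize}
\item an $(i+1)$-block $[s,s+\tau_{i+1}]$ and an interval $J\subset\R$;
\item an $i$-dimensional subspace $\cV\subset\R^D$, with orthogonal projection
$\Pi$;
\item a compact symmetric convex set $\cK\subset\cV$ that contains the ball of
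radius $\eta_{i+1}$ in $\cV$ and all vectors
$\tau_{i+1}\Pi(\phi(y)-\phi(y'))$ with $y,y'\in J$.
\end{itemize}
A \emph{machine} for the task has states $1,2,\dots$ and reads an input
$x\in\cK$ once, at time $s$. It updates its state at finitely many times, and
it outputs $\hat x_t\in\cV$. Updates and outputs may use only the present
state, $t$, $Y_t$ and the seed. The error is
\[
  e_t:=\hat x_t-x-\int_s^t\Pi\phi(Y_r)\,\rd r.
\]
We claim that each $i$-task has a machine with the following properties, for
every input $x\in\cK$ and every regular path that stays in $J$ on the block.
The factors $\Lambda$ do not depend on the task.
\begin{itemize}
\item[(a)] $\|e_t\|_q\le\Lambda\eta_{i+1}$ for all $t$ in the block, and
$\E e_{s+\tau_{i+1}}=0$.
\item[(b)] Except with probability $i(\tau_{i+1}/\tau_1)\exp(-q)$, the state
never exceeds $\Lambda\vol_i(\cK)/(\eta_1\cdots\eta_i)$.
\end{itemize}
For $i=0$, with $\vol_0:=1$, a single state suffices.

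\emph{Step 3: Construction.} Let $i\ge1$ and fix $y_*\in J$. We split the block
into $i$-blocks $[s_n,s_{n+1}]$, with $s_0=s$, and use fresh randomness on
each. At time $s_n$, let $\bar y:=r_i\lfloor Y_{s_n}/r_i\rfloor$. By
regularity, $\bar y$ can be recovered throughout $[s_n,s_{n+1}]$ from $Y_t$ and
the residue of $\bar y/r_i$ modulo three.

We associate the following objects with $\bar y$. Let $\nu\in\cV$ be a unit
vector orthogonal to $\phi'(\bar y),\dots,\phi^{(i-1)}(\bar y)$. By Taylor's
formula and \eqref{eq:scales},
\begin{equation}\label{eq:flat}
  \tau_i|\nu\cdot(\phi(y)-\phi(\bar y))|\le\Lambda\eta_i
  \qquad\text{if }|y-\bar y|\le2r_i.
\end{equation}
Let $\cV':=\cV\cap\nu^\perp$, with projection $\Pi'$, and
$J':=J\cap[\bar y-2r_i,\bar y+2r_i]$. Let $\cK'$ be the closed convex hull of
the ball of radius $\eta_i$ in $\cV'$ and the vectors
$\tau_i\Pi'(\phi(y)-\phi(y'))$ with $y,y'\in J'$. This defines an $(i-1)$-task
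on $[s_n,s_{n+1}]$, and the path stays in $J'$ there. Since
$\Pi'=\Pi-\nu\nu\tr$, the bound \eqref{eq:flat} gives
\begin{equation}\label{eq:nested}
  \cK'\subset\Lambda\cK.
\end{equation}
Finally, let $\mathcal N\subset\cV'$ be a maximal set for which the translates
$w+\frac12\cK'$, $w\in\mathcal N$, are disjoint. It is countable, and
$\mathcal N+\cK'=\cV'$.

At time $s_n$ the machine knows a vector $x_n$. This is the input if $n=0$, and
otherwise the output at the end of the previous $i$-block. It decomposes
\[
  x_n-(s_n-s)\Pi\phi(y_*)=w+x'+\alpha\nu,
  \qquad w\in\mathcal N,\quad x'\in\cK',\quad\alpha\in\R.
\]
It stores the residue of $\bar y/r_i$, the point $w$, and the random rounding
$\bar\alpha$ of $\alpha$ to $\eta_i\Z$. It passes $x'$ to the machine for the
$(i-1)$-task, whose state it also stores, and whose output and error we denote
by $\hat x'$ and $e'$. One more register $\bar\gamma$ starts at zero. At a
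uniformly distributed time $\sigma\in(s_n,s_{n+1})$, which is part of the seed,
it is set to the random rounding of
$\tau_i\nu\cdot(\phi(Y_\sigma)-\phi(\bar y))$ to $\eta_i\Z$. The output on this
$i$-block is
\[
  \hat x_t:=(s_n-s)\Pi\phi(y_*)+w+\hat x'_t
  +\bigl(\bar\alpha+\bar\gamma+(t-s_n)\,\nu\cdot\phi(\bar y)\bigr)\nu.
\]

\emph{Step 4: Verification.} Let $\bar e_n$ be the error of $x_n$. On the
$n$-th $i$-block,
\[
  e_t-\bar e_n=e'_t+\Bigl(\bar\alpha-\alpha+\bar\gamma
  -\int_{s_n}^t\nu\cdot(\phi(Y_r)-\phi(\bar y))\,\rd r\Bigr)\nu.
\]
Condition on the randomness used on earlier blocks. By induction and
\eqref{eq:flat}, this vector has $q$-norm at most $\Lambda\eta_i$, and it has
mean zero at $t=s_{n+1}$. Burkholder's inequality for martingale differences,
$\|\sum d_n\|_q\le Cq(\sum\|d_n\|_q^2)^{1/2}$, now gives
\[
  \|e_t\|_q\le\Lambda\eta_i\sqrt{\tau_{i+1}/\tau_i}=\Lambda\eta_{i+1}.
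\]
This proves (a).

By Markov's inequality, $|\bar e_n|\le\Lambda\eta_{i+1}$ except with
probability $\exp(-q)$. In that case
\[
  x_n-(s_n-s)\Pi\phi(y_*)
  =x+\int_s^{s_n}\Pi(\phi(Y_r)-\phi(y_*))\,\rd r+\bar e_n\in\Lambda\cK,
\]
and \eqref{eq:nested} gives $w+\bar\alpha\nu\in\Lambda\cK$. For a given
$\bar y$, the sets $w+\bar\alpha\nu+\frac12\cK'+[0,\eta_i)\nu$ belonging to
such pairs $(w,\bar\alpha)$ are disjoint and lie in $\Lambda\cK$. The number of
these pairs is therefore at most
\[
  \frac{\Lambda\vol_i(\cK)}{\eta_i\vol_{i-1}(\cK')}.
\]
By \eqref{eq:flat}, $\bar\gamma$ takes at most $\Lambda$ values. Outside its
exceptional event, the inner machine uses at most
$\Lambda\vol_{i-1}(\cK')/(\eta_1\cdots\eta_{i-1})$ states. The volume of $\cK'$
cancels in the product. For each $n$ and $\bar y$, we number the tuples
$(w,\bar\alpha,\bar\gamma,\text{inner state})$ so that those just counted come
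first. The state of the machine encodes this number together with the residue
modulo three. A union bound over the $\tau_{i+1}/\tau_i$ blocks proves (b).

\emph{Step 5: Conclusion.} Apply the claim with $i=D$, $J=\R$, $\cV=\R^D$,
$x=0$, and $\cK$ the ball of radius $1+2T\sup|\phi|$. Send the machine to an
absorbing state if it exceeds the bound in (b), or if an instruction is
undefined, which can happen only on an irregular path. By \eqref{eq:scales},
this is a memory of size at most $\Lambda\eps^{-\kappa_D}$. As
$\eta_{D+1}=\sqrt{\eps T}$, the error estimate follows from (a), (b) and
Markov's inequality.
\end{proof}

\subsection{The upper bound}

We now consider problems in which \eqref{eq:ito} holds on the whole line.

\begin{assumption}\label{as:upper}
The drift is $\beta=\ell\tr b(y)+\chi(y)\tr u$, where $b$ is smooth and bounded
with bounded derivatives, $\chi$ is bounded, and $|b(y)|\,|\chi(y)|=0$ for all
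$y$. The set $\cU$ is convex, and there is $\alpha>0$ such that
$u\mapsto k(t,y,u,\ell)-\alpha|u|^2$ is convex for all $(t,y,\ell)$.
\end{assumption}

Here $Z$ is the same functional of $Y$ for all controls. Its law still depends
on the control, which can steer the state towards the region where $b\ne0$. The
optimal feedback need not be known to be regular in $z$, because the proof
averages over a small random shift.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:upper},
$\limsup_{\eps\downarrow0}\log N(\eps)/L\le\kappa_D$.
\end{proposition}

\begin{proof}
\emph{Step 1: A formula for the loss.} Let
$\tilde k(t,y,z,u):=\int k(t,y,u,\ell)\,\mu_z(\rd\ell)$, define $\tilde g(y,z)$
in the same way, and put
\[
  H(t,y,z,P,u):=\tilde k(t,y,z,u)+P\bigl(G(z)\tr b(y)+\chi(y)\tr u\bigr),
  \qquad H^*:=\min_{u\in\cU}H.
\]
The function $H^*$ is Lipschitz in $P\in\R$, and it is Lipschitz in $z$ with
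constant $C(1+|P|)$. Under $\Q$, the process $(Y,Z+h)$ solves, for every
$h\in\R^D$, the same SDE with Lipschitz coefficients. Consider the backward SDE
\[
  U^h_t=\tilde g(Y_T,Z_T+h)+\int_t^TH^*(s,Y_s,Z_s+h,P^h_s)\,\rd s
  -\int_t^TP^h_s\,\rd Y_s.
\]
We use three facts about backward SDEs with Lipschitz driver
\cite[Theorem 2.1, Proposition 2.1, Theorem 4.1]{EPQ97}. There is a unique
square integrable solution. It depends Lipschitz continuously in $\mathrm L^2$
on the terminal value and on the driver, the latter evaluated along one of the
solutions. In the Markovian case, it is a measurable function of time and the
forward process, and this function does not depend on the initial point. Thus
there is a Borel function $\bar P$ such that, for every $h$,
\begin{equation}\label{eq:bsde}
  P^h_t=\bar P(t,Y_t,Z_t+h)\quad\text{a.e.},\qquad
  \E^\Q\int_0^T|P^h_t-P^0_t|^2\,\rd t\le C|h|^2.
\end{equation}

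Under $\P^u$, the process $Y$ has drift $G(Z)\tr b(Y)+\chi(Y)\tr u$ in its own
filtration, and $\cJ(u)$ is unchanged if $k,g$ are replaced by
$\tilde k,\tilde g$. By the Cauchy--Schwarz inequality,
$(\int_0^T|P^0_t|^2\,\rd t)^{1/2}$ is $\P^u$-integrable. We may therefore take
expectations in the equation for $U^0$ and obtain
\[
  \cJ(u)=U^0_0+\E^u[\cR],\qquad
  \cR:=\int_0^T\bigl(H(t,Y_t,Z_t,P^0_t,u_t)-H^*(t,Y_t,Z_t,P^0_t)\bigr)\,\rd t.
\]
In particular $V\ge U_0^0$, and $\cJ(u)-V\le\E^\Q[\rho^u_T\cR]$. The integrand
of $\cR$ lies between $0$ and $C(1+|P^0_t|)$, so $\E^\Q[\cR^2]\le C$.

\emph{Step 2: Shifted feedback.} Suppose that $f-\alpha|\cdot|^2$ is convex on
$\cU$, that $f-\hat f$ is $\varrho$-Lipschitz, and that $u,\hat u$ minimize
$f,\hat f$. Then
\[
  \alpha|\hat u-u|^2\le f(\hat u)-f(u)\le\varrho|\hat u-u|,
\]
and so $f(\hat u)-f(u)\le\varrho^2/\alpha$. Let $u^*(t,y,z)$ be the minimizer
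of $H(t,y,z,\bar P(t,y,z),\cdot)$. For the action $u^*(t,Y_t,Z_t+h)$, it
follows that the integrand of $\cR$ is at most
\begin{equation}\label{eq:gap}
  C\bigl(|h|^2+|\bar P(t,Y_t,Z_t+h)-P^0_t|^2\bigr).
\end{equation}

\emph{Step 3: The control.} Take $S$ and $\hat x$ from
Proposition~\ref{prop:tracker}, with error bound $r=\Lambda\sqrt\eps$, and put
$\hat Z_t:=\Psi(Y_t)-\Psi(0)+\hat x_t$. Add to the seed an independent vector
$\zeta$, uniform on the ball of radius $r$ in $\R^D$. The control
\[
  u_t:=u^*(t,Y_t,\hat Z_t+\zeta)
\]
uses the memory $S$. Condition on the path and on the seed of the tracker. If
$|\hat Z_t-Z_t|\le r$, the law of $h=\hat Z_t+\zeta-Z_t$ is at most $2^D$ times
the uniform law on the ball of radius $2r$. By \eqref{eq:gap} and
\eqref{eq:bsde}, this case contributes at most $Cr^2$ to the mean of $\cR$
under $\Q$ and the seed. The opposite case has probability at most $\eps^2$ for
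each $t$, and contributes at most $C\eps$ by the Cauchy--Schwarz inequality.

We can therefore fix the seed so that $\E^\Q[\cR]\le\Lambda\eps$. For
$\eta\in(0,\frac12)$, we split according to whether $\rho^u_T\le\eps^{-\eta}$
and use the moment bounds on $\rho^u_T$. For small $\eps$, this gives
\[
  \cJ(u)-V\le\Lambda\eps^{1-\eta}
  +C\,\E^\Q\bigl[(\rho^u_T)^2\one_{\{\rho^u_T>\eps^{-\eta}\}}\bigr]^{1/2}
  \le\eps^{1-2\eta}.
\]
Hence $N(\eps^{1-2\eta})\le\Lambda\eps^{-\kappa_D}$, and we let
$\eta\downarrow0$.
\end{proof}

\subsection{The memory exponent}

Propositions~\ref{prop:lower} and~\ref{prop:upper} together give our main
result.

\begin{theorem}\label{th:main}
Let $D=m(m+3)/2$ and suppose that Assumption~\ref{as:data} holds. As
$\eps\downarrow0$, we have $N(\eps)\ge\eps^{-\kappa_D+o(1)}$ under
Assumption~\ref{as:lower}, and $N(\eps)\le\eps^{-\kappa_D+o(1)}$ under
Assumption~\ref{as:upper}. If both hold, then
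\[
  \lim_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}
  =\frac D2+\frac12\sum_{j=2}^{D+1}\frac1j.
\]
\end{theorem}

\section{General drifts and polynomial approximation}\label{sec:general}

We return to Assumption~\ref{as:data} alone, so that the control may enter the
drift in any way. The next result is proved in Appendix~\ref{app:general}. It
matters below that its constant does not depend on $d$.

\begin{theorem}\label{th:general}
Suppose that all functions $\beta(t,y,u,\cdot)$ and $\beta(t,y,u,\cdot)^2$ lie
in one $d$-dimensional space $\cL$ of continuous functions on $\supp\mu$. Then
\[
  \log N(\eps)\le(d+1)\bigl((6d_u+25)\log(1/\eps)+C\bigr),\qquad\eps\in(0,1),
\]
where $C$ depends only on $T$, $M$ and $\cU$.
\end{theorem}

For a separable drift we may take the polynomials of degree at most two, so
that $d\le D+1$. Since $\kappa_D\ge D/2$, the first example in
Section~\ref{sec:appl} shows that the largest memory exponent among separable
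problems with scalar control has exact order $m^2$.

We next turn to the approximation proposed in \cite[Remark 2.7]{CKM23}.

\begin{theorem}\label{th:analytic}
Let $m=1$. Suppose that $\beta(t,y,u,\cdot)$ extends holomorphically to a fixed
complex neighbourhood of $[-K,K]$, with a bound that is uniform in $(t,y,u)$.
\begin{itemize}
\item[(i)] There are drifts $\beta_n$, polynomial in $\ell$ of degree less than
$2n$, whose cost functionals satisfy
$\sup_u|\cJ(u)-\cJ_n(u)|\le Ce^{-cn}$. Moreover,
$\log N(\eps)\le C\log^2(1/\eps)$ for small $\eps$.
\item[(ii)] Let $\mu$ be uniform on $[-\pi,\pi]$, $T=4\pi$, $\cU=[-1,1]$,
$g=0$, and
\[
  \beta(t,\ell)=\frac{2\cos(t-\ell)-1}{5-4\cos(t-\ell)},\qquad
  k=(u-\beta(t,\ell))^2.
\]
Then $\log N(\eps)\ge c\log^2(1/\eps)$ for small $\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\beta_n$ be the de la Vall\'ee Poussin mean of the Chebyshev series of
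$\beta$ in $\ell$. This is a linear operation of norm at most three for the
supremum norm. It produces polynomials of degree less than $2n$ and fixes those
of degree at most $n$. Hence $\beta_n$ satisfies Assumption~\ref{as:data} with
$3M$ in place of $M$, and $\sup|\beta-\beta_n|\le Ce^{-cn}$ by analyticity. The
estimate for the costs follows from \eqref{eq:pinsker}. Take $n$ to be a large
multiple of $L$, rounded up. Then an $\eps/2$-optimal control for $\beta_n$ is
$\eps$-optimal for $\beta$, and Theorem~\ref{th:general} applies to $\beta_n$
with $d\le4n$.

(ii) We have $\beta(t,\ell)=\sum_{j\ge1}2^{-j}\cos(j(t-\ell))$, and $\P=\P^u$
does not depend on $u$. Let $\xi_j:=\int_0^{2\pi}e^{\mathrm ijt}\,\rd Y_t$.
Under $\Q$, the real and imaginary parts of these variables are i.i.d.\
Gaussian and independent of $Y_{2\pi}$. Since
$\int_0^{2\pi}\beta(t,\ell)^2\,\rd t$ does not depend on $\ell$, the
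conditional $\mu$-density of $\lambda$ at time $2\pi$ is
\[
  \varphi=\frac{e^f}{\int e^f\,\rd\mu},\qquad
  f(\ell):=\sum_{j\ge1}2^{-j}\,\mathrm{Re}\bigl(\xi_je^{-\mathrm ij\ell}\bigr).
\]
Put $\varphi_j:=\int e^{\mathrm ij\ell}\varphi(\ell)\,\mu(\rd\ell)$. Then
$\xi'_j:=\int_{2\pi}^{4\pi}e^{\mathrm ijt}\,\rd Y_t$ has mean
$\pi2^{-j}\varphi_j$ under $\P(\cdot\mid\cY_{2\pi})$.

Let $u$ be $\eps$-optimal and use a memory $S$ of size $N$. Given $\cY_{2\pi}$,
the future of $Y$ has drift $\bar\beta_t:=\E[\beta(t,\lambda)\mid\cY_t]$ in its
own filtration. We compare its law with the law, defined by Girsanov's theorem,
under which the future has drift $u_t$. This second law depends on the past
only through $(S_{2\pi},Y_{2\pi})$. The relative entropy of the first law with
respect to the second is
\[
  \cR:=\frac12\,\E\Bigl[\int_{2\pi}^{4\pi}(u_t-\bar\beta_t)^2\,\rd t\Bigm|\cY_{2\pi}\Bigr],
\]
and $\E\cR\le\eps/2$, because $\bar\beta$ is the optimal control. Under both
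laws, the second moments of $\xi'_j$ are bounded uniformly in $j$. The squared
Hellinger distance is at most the relative entropy, so the two means of
$\xi'_j$ differ by at most $C\sqrt\cR$. Thus there are functions
$\hat\varphi_j$ of $(S_{2\pi},Y_{2\pi})$ with
$|\varphi_j-\hat\varphi_j|\le C2^j\sqrt\cR$.

For a large constant $R$, the event
\[
  A:=\Bigl\{\cR\le2\eps,\ \sum_j(3/4)^j|\xi_j|\le R\Bigr\}
\]
has $\P(A)\ge\frac12$, and hence $\Q(A)\ge c$. On $A$, the holomorphic
extension of $f$ is bounded by $R$ on the strip
$|\mathrm{Im}\,\ell|\le\log(3/2)$. So $|\varphi_j|\le C(2/3)^j$, and
$\varphi\ge e^{-2R}$ on the real line. With
$n:=\lfloor\frac12\log_3(1/\eps)\rfloor$, the function
$\hat\varphi:=1+2\,\mathrm{Re}\sum_{j=1}^n\hat\varphi_je^{-\mathrm ij\ell}$
satisfies
\[
  \sup|\varphi-\hat\varphi|\le C\bigl(2^n\sqrt\eps+(2/3)^n\bigr)\le C\eps^{1/6}
  \qquad\text{on }A.
\]
The same bound holds for $\log\varphi-\log(\hat\varphi\vee e^{-2R})$. As
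$\int e^{\mathrm ij\ell}\log\varphi\,\rd\mu=2^{-j-1}\xi_j$, we obtain functions
$\hat\xi_j$ of $(S_{2\pi},Y_{2\pi})$ such that, on $A$,
\[
  |\xi_j-\hat\xi_j|\le C\eps^{1/12}\qquad\text{for all }
  j\le n':=\lfloor\tfrac1{12}\log_2(1/\eps)\rfloor.
\]
If a fixed memory state is substituted for $S_{2\pi}$, these inequalities have
$\Q$-probability at most $(C\eps^{1/6})^{n'}$. Hence
$c\le N(C\eps^{1/6})^{n'}$, which proves the claim.
\end{proof}

\section{Application to a robot in an unknown force field}\label{sec:appl}

A robot moves on a line and is exposed to the force
\[
  \lambda\tr b(y)=\sum_{i=1}^m\lambda_i\cos(2^iy),
\]
where $\lambda$ is uniformly distributed on the unit ball of $\R^m$. The
functions $b_i'$ are sines with distinct frequencies. The products $b_ib_j$,
$i\le j$, are cosine polynomials whose highest frequencies $2^i+2^j$ are
distinct. So $1$, $b_i'$ and $b_ib_j$ are linearly independent, and
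Assumption~\ref{as:lower}(i) holds on a subinterval of any given interval.

Suppose first that the robot has no motor and only reports an estimate of
$\lambda_1$. That is, $\cU=[-1,1]$, $k=(u-\ell_1)^2$ and $g=0$. This problem is
covered by \cite{CKM23} with $b_0=0$, and it satisfies all three of our
assumptions. The optimal control is the scalar conditional mean $G_1(Z_t)$. By
Proposition~\ref{prop:dimension}, no Lipschitz SDE with fewer than $m(m+3)/2$
variables besides $Y$ produces it. By Theorem~\ref{th:main}, approximating it
within a loss $\eps$ takes $\eps^{-\kappa_D+o(1)}$ memory states. For $m=1$,
the best controller with $N$ states thus loses $N^{-12/17+o(1)}$.

For a problem with active learning, multiply $b$ by a smooth function that is
zero on $(-\infty,1]$ and one on $[2,\infty)$. Give the robot a motor with
input $a\in[-1,1]$, which adds the drift $a\min\{1,(1-y)^+\}$ and so works only
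outside the field. Let $u=(v,a)\in[-1,1]^2$ and
\[
  k=(v-\ell_1)^2+\varrho a^2,\qquad\varrho>0.
\]
The only use of the motor is to push the robot into the field, where it can
learn $\lambda$. Again all three assumptions hold, and the memory exponent is
$\kappa_D$ for every price $\varrho$ of exploration.

\begin{remark}
We do not determine the exponent when the control multiplies the parameter
everywhere, as for $b(t,y,u)=u$. For such problems, with bounded Lipschitz
costs, we have only the upper bound of Theorem~\ref{th:general}. Controlled
volatility is not treated here.
\end{remark}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:ac}}\label{app:ac}

Exhaust $I$ by compact intervals. It suffices to work on the event that $y+B$
stays in one of them, and we may modify $\psi$ outside it so that $\psi$ has
compact support. We use the Bouleau--Hirsch criterion
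\cite[Section 2.1]{Nua06}: the law of a Malliavin differentiable random vector,
restricted to the event that the derivatives of its components are linearly
independent, is absolutely continuous.

In our case, a linear relation between the derivatives reads
\[
  \nu_0+\int_r^t\nu\cdot\psi'(y+B_s)\,\rd s=0\qquad\text{for all }r\in[0,t].
\]
It implies that $\nu_0=0$ and that $\nu\cdot\psi'$ vanishes on the range of
$y+B$. This range is a.s.\ an interval of positive length, so $\nu=0$ on the
event under consideration. \qed

\subsection{Proof of Theorem~\ref{th:general}}\label{app:general}

Here constants depend only on $T$, $M$ and $\cU$. It suffices to construct, for
small $\eps$, a $C\eps$-optimal control with a memory of the stated size. Let
$\cX$ be the product of $\eps$-nets of $[0,T]$, $[-1/\eps,1/\eps]$ and $\cU$,
with $|\cX|\le C\eps^{-d_u-3}$. Denote the last net by $\cU_\eps$, and a
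nearest point map onto $\cX$ by $[\,\cdot\,]$. Put
$h:=T/\lceil\eps^{-3d_u-12}\rceil$, so that $|\cX|h^{1/3}\le C\eps$.

\emph{Step 1: Freezing.} Consider a control that is constant on the steps
$[s_n,s_{n+1})$ of a uniform grid whose mesh divides $h$, together with
$\cY_{s_n}$-measurable \emph{labels} $x_n\in\cX$. In the \emph{frozen model},
$\beta$ and $k$ are evaluated at $(x_n,\lambda)$ on the $n$-th step. We call
the labels \emph{faithful} if, in the frozen model and except with probability
$C\eps^2$, we have $|x_n-(t,Y_t,u_t)|\le C\eps$ throughout every step. In that
case the true and the frozen cost differ by at most $C\eps$, by
\eqref{eq:pinsker}.

The drifts are bounded. So, except with probability $C\eps^2$, we have
$\sup|Y|\le1/\eps$, and $Y$ oscillates by at most $h^{1/3}$ on each interval
$[nh,(n+1)h]$. The \emph{natural labels} $[(s_n,Y_{s_n},u_{s_n})]$ are
therefore faithful.

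\emph{Step 2: A control with step $h$.} By \cite[Lemma 3.2.6]{Kry80} and
martingale convergence, every control is a limit in measure of controls that
are constant on the steps of a grid of mesh $h'=2^{-j}h$ and depend only on the
values of $Y$ on that grid. The costs converge by \eqref{eq:pinsker}. Fix such
a \emph{fine} control that is $\eps$-optimal, with its natural labels.

We simulate its frozen model by a control with step $h$. For each label, keep a
queue of unused increments of length $h'$. When the simulation needs an
increment with label $x$, it takes the oldest one from that queue. If the queue
is empty, the real controller first runs one step of length $h$, with label $x$
and the action contained in $x$, and puts the $h/h'$ observed increments into
the queue. For the analysis we continue past time $T$ until the simulation is
complete.

Given $\lambda$, the frozen model of this controller can be generated from
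independent sequences, one for each label $x$, of i.i.d.\ normal variables with
mean $\beta(x,\lambda)h'$ and variance $h'$. The simulation reads each sequence
in order. So the simulated path has the frozen law of the fine control.

Each queue holds at most a final segment of one real step. Hence the real and
the simulated time spent with each label differ by at most $h$, and the real
run ends between $T$ and $T+|\cX|h$. If all real steps have oscillation at most
$h^{1/3}$, the real and the simulated position differ by at most
$|\cX|h^{1/3}\le C\eps$, and the real position moves by at most $C\eps$ after
time $T$. Thus the labels of the real controller are faithful, and its frozen
cost is within $C\eps$ of that of the fine control. We have found a
$C\eps$-optimal control with step $h$ and values in $\cU_\eps$.

\emph{Step 3: Finite memory.} From now on $s_n=nh$, actions lie in $\cU_\eps$,
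and labels are natural. For $f\in\cL$, let $\mu_f$ be the probability measure
proportional to $e^f\mu$. In the frozen model, the conditional law of $\lambda$
at time $s_n$ is $\mu_{f_n}$, where $f_0=0$ and
\begin{equation}\label{eq:update}
  f_{n+1}=f_n+\beta(x_n,\cdot)(Y_{s_{n+1}}-Y_{s_n})-\tfrac h2\beta(x_n,\cdot)^2.
\end{equation}
This is a Markov decision problem with state $(Y_{s_n},f_n)$ and finitely many
actions. Let $V_n(y,f)$ be its value. By Steps 1 and 2,
$V_0(0,0)\le V+C\eps$. The map $f\mapsto\mu_f$ is Lipschitz from the supremum
norm to total variation. Since $V_n(y,f)$ is an infimum of $\mu_f$-integrals of
uniformly bounded functions, it is $C$-Lipschitz in $f$.

Our controller keeps an approximation $\hat f_n$ of $f_n$, with $\hat f_0=0$,
and at time $s_n$ it chooses an optimal action for $(Y_{s_n},\hat f_n)$. During
the step it stores $\hat f_n$, the label $x_n$, and $Y_{s_n}$ modulo four to
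accuracy $\eps h$. At time $s_{n+1}$ it can therefore form an estimate in
$[-2,2]$ of the increment of $Y$. This estimate is accurate to $\eps h$ unless
the increment exceeds one in modulus, which has conditional probability at most
$C\eps h$. The controller applies \eqref{eq:update} to $\hat f_n$ with this
estimate, and rounds the result to an $\eps h$-net of $\cL$.

Since $\|\hat f_n\|_\infty\le Cn\le C/h$, a net with $(C/(\eps h^2))^d$ points
suffices. The size of the memory is at most
\[
  \Bigl(\frac C{\eps h^2}\Bigr)^d\,|\cX|\,\frac C{\eps h}
  \le\bigl(C\eps^{-6d_u-25}\bigr)^{d+1}.
\]

It remains to bound the loss. Let $\alpha_n(y,f,\ell)$ be the frozen cost-to-go
of this controller from $(Y_{s_n},\hat f_n)=(y,f)$, given $\lambda=\ell$, and
put
\[
  \cR_n(y,f):=\int\alpha_n(y,f,\ell)\,\mu_f(\rd\ell)-V_n(y,f).
\]
Let $\lambda$ have law $\mu_f$, let $y'$ be the next position, and let $f'$ and
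$\hat f'$ be the exact and the computed update of $f$. The chosen action is
optimal for $(y,f)$, so Bayes' rule gives
\begin{align*}
  \cR_n(y,f)
  &=\E\Bigl[\int\alpha_{n+1}(y',\hat f',\ell)\,\mu_{f'}(\rd\ell)-V_{n+1}(y',f')\Bigr]\\
  &\le\E\bigl[\cR_{n+1}(y',\hat f')\bigr]+C\,\E\bigl[1\wedge\|f'-\hat f'\|_\infty\bigr].
\end{align*}
The last term is at most $C\eps h$, and $\cR_{T/h}=0$. Hence
$\cR_0(0,0)\le C\eps$. By Step 1, the control is $C\eps$-optimal in the true
model. \qed

\end{document}
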